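# Local Optima in Maximal Ancestral Graph Scoring: Tight Worst-Case Bounds for Gaussian C-Components of Fixed Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact search for maximal ancestral graphs (MAGs) is optimal relative to its local scores. Under the linear Gaussian BIC, each local score is itself the value of a non-convex problem, usually solved by restarting an iterative method. We determine how many local optima this problem can have when the sample covariance is positive definite. For a fixed connected bidirected graph with $e\ge1$ edges and at most $p$ parent relations, the worst-case number of strict local maxima is $\Theta(p^e)$. For each fixed c-component size $c\ge 2$ it is therefore $\Theta(p^{c(c-1)/2})$. For $c=2$ it is exactly $2\lfloor p/2\rfloor+1$. We also show that one local score can be computed to $b$ bits in time $(L+b)^{O(c^2)}$, where $L$ is the input length. Under the Exponential Time Hypothesis, the exponent cannot be reduced to $o(c^2)$, even with an additive error equal to the sample size.

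## 1 INTRODUCTION

Score-based learning of Bayesian networks separates into computing local scores and searching for their best combination. For Gaussian data, each local score is a least-squares fit. Rantanen et al. [2021] carried this scheme over to maximal ancestral graphs (MAGs) [Richardson and Spirtes, 2002]. They score c-components with at most $c$ nodes and $p$ parent relations, prune the scores, and search exactly over those that remain. The integer program of Chen et al. [2021] takes the same kind of input.

However, the score of a c-component is no longer a least-squares fit. It is computed by residual iterative conditional fitting (RICF) [Drton et al., 2009], which may stop at a local optimum. Rantanen et al. ran 100 restarts per score. Among the unpruned scores they saw at most two accumulation points for $c=2$ and at most three for $c=3$. This raises two questions. Does a small c-component always have few local optima? And what does it cost to make the scoring step exact?

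The closest earlier results concern seemingly unrelated regressions [Zellner, 1962], which correspond to complete c-components with external parents. Nested parent sets give a unique stationary point [Andersson and Perlman, 1994]. For two nodes with one parent each, Drton and Richardson [2004] showed that the likelihood can be multimodal and has at most five stationary points. Drton [2006] gave data attaining five, computed the degrees of the likelihood equations for several further small models, and asked for data with many stationary points. For linear covariance models, Sturmfels et al. [2020] counted local maxima experimentally, and Zwiernik et al. [2017] identified a region of concavity. To our knowledge, the growth of the number of local maxima with $p$ has not been determined for any $c\ge2$.

In this work, we answer both questions in the worst case over positive definite sample covariances. We first solve the two-node case exactly. If $m$ is the smaller of the two numbers of unshared parents, there are at most $4m+1$ stationary points and $2m+1$ local maxima, and both bounds are attained (Theorem 1). We then show that, for every fixed connected bidirected graph, each edge multiplies the worst-case number of strict local maxima by a factor of order $p$ (Theorem 2). These maxima can have distinct values and attract RICF, and for large sample sizes the score can survive pruning (Proposition 1). Finally, we show that scoring to any precision takes polynomial time for fixed $c$, with an exponent $O(c^2)$ whose order is optimal under the Exponential Time Hypothesis (Theorem 3).

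## 2 LOCAL SCORES OF MAGS

We use the local scores of Rantanen et al. [2021].

**Definition 1** (local c-component)**.** *A local c-component consists of a connected bidirected graph $H$ on nodes $v_1,\dots,v_c$ and a parent set for each $v_i$, such that the resulting mixed graph is a MAG. We write $e$ for the number of edges of $H$ and $p=\sum_i|\mathrm{pa}(v_i)|$. Parents outside $H$ are external.*

If all parents are external, the graph is automatically a MAG: no node with an arrowhead has a child, so it is ancestral and has no inducing paths other than edges. All our constructions are of this kind. Our upper bounds also allow internal parents.

The sample covariance $S$ of the $N$ observations is always assumed positive definite. We represent the variables by vectors with Gram matrix $S$, and write $y_i$ for the vector of $v_i$. Regression coefficients $\beta\in\mathbb R^p$ give residuals $r_i=y_i-\sum_{u\in\mathrm{pa}(v_i)}\beta_{iu}u$, whose Gram matrix we denote by $\Gamma(\beta)$. The error covariance $\Omega$ ranges over the set $\mathrm{PD}(H)$ of positive definite matrices that vanish at the non-edges of $H$. The log-likelihood is $-\frac N2(c\ln2\pi+J)$, where

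$$J(\beta,\Omega)=\ln\det\Omega+\operatorname{tr}\big(\Omega^{-1}\Gamma(\beta)\big).$$

**Problem 1** (local score)**.** *Given a local c-component and the data, compute*

$$-\tfrac N2\big(c\ln2\pi+\min J\big)-\tfrac12(2c+e+p)\ln N. \tag{1}$$

Let $M(H,p)$ be the largest number of strict local maxima of the likelihood, over all $S$ and all local c-components with graph $H$ and at most $p$ parent relations. A local optimum is *nondegenerate* if its Hessian is nonsingular. By the implicit function theorem, nondegenerate optima persist under small smooth perturbations.

It is convenient to build examples from vectors that may be linearly dependent.

**Definition 2** (configuration)**.** *A configuration is a Euclidean space together with a vector $y_i$ and a subspace $U_i$ for each node. Its cost is $\sum_i\dim U_i$. We put*

$$g(\Omega)=\min_{r_i\in y_i+U_i}\ \sum_{i,j}(\Omega^{-1})_{ij}\langle r_i,r_j\rangle,\qquad F(\Omega)=\ln\det\Omega+g(\Omega).$$

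Data for a local c-component give a configuration in which $U_i$ is spanned by the parents of $v_i$. The first lemma allows us to work with $F$ alone.

**Lemma 1.** *Stationary points, strict local minima and nondegenerate local minima of $J$ correspond bijectively to those of $F$ on $\mathrm{PD}(H)$. If a configuration of cost $p$ gives $F$ at least $M$ nondegenerate local minima, then a local c-component with graph $H$ and $p$ external parents has at least $M$ nondegenerate local maxima for some positive definite $S$.*

*Proof.* Choose a basis of each $U_i$. For fixed $\Omega$, the function $J$ is a strictly convex quadratic in $\beta$. It thus equals $F(\Omega)$ plus a positive definite quadratic form in $\beta-\hat\beta(\Omega)$, where the form and $\hat\beta$ depend smoothly on $\Omega$. This gives the first claim.

For the second, introduce a separate parent for each basis vector, and let $S_0$ be the Gram matrix of all $c+p$ vectors. Near each of the minima, $F$ is a smooth function of $(\Omega,S)$ for $S$ near $S_0$. Hence the minima persist for $S=S_0+\varepsilon I$ with small $\varepsilon>0$. $\square$

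The next lemma collects the rules by which we compute $g$.

**Lemma 2.**

*(a) The function $g$ is additive over orthogonal direct sums of configurations. Multiplying all $y_i$ by $\sqrt\delta$ multiplies $g$ by $\delta$.*

*(b) If $U_c$ is the whole space, then $g(\Omega)=g'(\Omega')$, where $g'$ and $\Omega'$ are obtained by deleting node $c$.*

*(c) Let $c=2$, and let $U_1,U_2$ be lines in a plane with unit normals $n_1,n_2$. Put $\rho=\langle n_1,n_2\rangle$, $a=\langle y_1,n_1\rangle$ and $b=\langle y_2,n_2\rangle$. Then*

$$g(\Omega)=\begin{pmatrix}a&b\end{pmatrix}\begin{pmatrix}\Omega_{11}&\rho\,\Omega_{12}\\ \rho\,\Omega_{12}&\Omega_{22}\end{pmatrix}^{-1}\begin{pmatrix}a\\b\end{pmatrix}.$$

*Proof.* Part (a) is immediate. In (b), minimizing over $r_c$ replaces $\Omega^{-1}$ by its Schur complement, which is $(\Omega')^{-1}$. In (c), we minimize $r^\top(\Omega\otimes I)^{-1}r$ subject to $\langle r_1,n_1\rangle=a$ and $\langle r_2,n_2\rangle=b$. Writing these constraints as $Cr=v$, the minimum is $v^\top\big(C(\Omega\otimes I)C^\top\big)^{-1}v$. $\square$

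We call the configuration in (c) the *plane* $(\rho,a,b)$ and write $\sigma=1-\rho^2$. In particular, a plane satisfies

$$g(\Omega_x)=a^2+\frac{(b-\rho ax)^2}{1+\sigma x^2}\qquad\text{at}\qquad\Omega_x=\begin{pmatrix}1&x\\x&1+x^2\end{pmatrix}. \tag{2}$$

## 3 C-COMPONENTS WITH TWO NODES

Consider $v_1\leftrightarrow v_2$. Suppose that $v_1$ has $m$ parents not shared with $v_2$, and that $v_2$ has at least $m$ parents not shared with $v_1$. We reduce the likelihood to a function of one variable, using canonical correlations [Hotelling, 1936].

Remove $U_1\cap U_2$ orthogonally from both $U_1$ and $U_2$, and take a singular value decomposition of the inner product between what remains. This splits the configuration orthogonally into the following parts:

- the space $U_1\cap U_2$, which contributes nothing to $g$;
- $m$ planes $(\rho_k,a_k,b_k)$ with $0\le\rho_k<1$;
- a subspace of $U_2$ orthogonal to $U_1$, which contributes $a_0^2/\Omega_{11}$ for some $a_0$, by Lemma 2(b);
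- the space $(U_1+U_2)^\perp$, which contributes $\operatorname{tr}(\Omega^{-1}W)$ for a positive definite $W$.

Conversely, any such planes and any positive definite $W$, with $a_0=0$, arise from a positive definite $S$. The parents not used in the planes are simply taken orthogonal to all other variables.

Use the coordinates $s,t>0$ and $x\in\mathbb R$ given by

$$\Omega=s\begin{pmatrix}1/t&x\\x&t(1+x^2)\end{pmatrix},$$

and put $q_k=1+\sigma_kx^2$. Lemma 2 gives $F=2\ln s+(tA+B/t-2\Psi)/s$, where

$$A=a_0^2+(1+x^2)\Big(W_{11}+\sum_{k=1}^m\frac{a_k^2}{q_k}\Big),\qquad B=W_{22}+\sum_{k=1}^m\frac{b_k^2}{q_k},\qquad \Psi=x\Big(W_{12}+\sum_{k=1}^m\frac{\rho_ka_kb_k}{q_k}\Big).$$

Define

$$f(x)=\tfrac12\min_{t>0}\,(tA+B/t-2\Psi)=\sqrt{AB}-\Psi .$$

Every part of the configuration contributes a nonnegative amount, so $f(x)\ge\sqrt{W_{11}W_{22}(1+x^2)}-|W_{12}x|$. Thus $f$ is positive and analytic, and it tends to infinity as $|x|\to\infty$.

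For fixed $x$, the only stationary point of $F$ is the nondegenerate global minimum at $t=\sqrt{B/A}$ and $s=f(x)$. Its value is $2+2\ln f(x)$. Therefore stationary points and local minima of $F$ correspond to those of $f$, and nondegeneracy is preserved.

A cancellation of poles limits the number of stationary points.

**Lemma 3.** *The derivative $f'$ has at most $4m+1$ real zeros, counted with multiplicity.*

*Proof.* Let $\Phi=AB$, $\Delta=\Phi-\Psi^2$ and $Q=\prod_kq_k$. In the expansion of $\Delta$, the terms that use the index $k$ twice add up to

$$\frac{a_k^2b_k^2(1+x^2-\rho_k^2x^2)}{q_k^2}=\frac{a_k^2b_k^2}{q_k}.$$

Hence $Q\Delta$ is a polynomial, and so is $Q\Psi$. Since $\Phi$ is even and $\Psi$ is odd,

$$4\Phi(x)\,f'(x)f'(-x)=4\Phi\Psi'^2-\Phi'^2=4\Psi'(\Delta\Psi'-\Delta'\Psi)-\Delta'^2. \tag{3}$$

The functions $Q^2\Psi'$ and $Q^2\Delta'$ are polynomials. So is

$$Q^2(\Delta\Psi'-\Delta'\Psi)=(Q\Delta)(Q\Psi)'-(Q\Delta)'(Q\Psi).$$

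Thus $Q^4$ times (3) is a polynomial. The rational functions $\Delta$ and $\Psi$ are $O(x^2)$ and $O(|x|)$ at infinity, so (3) is $O(x^2)$ and the polynomial has degree at most $8m+2$. It is not zero, because $f$ is analytic and non-constant. Counted with multiplicity, it has twice as many real zeros as $f'$. $\square$

All of these zeros can occur.

**Theorem 1.** *Let $m$ be the smaller of the two numbers of unshared parents in a local c-component $v_1\leftrightarrow v_2$. For every positive definite $S$, the likelihood has at most $4m+1$ stationary points and at most $2m+1$ local maxima. For every such c-component, some $S$ attains both bounds with all maxima nondegenerate. In particular, $M(v_1\leftrightarrow v_2,\,p)=2\lfloor p/2\rfloor+1$.*

*Proof.* The upper bounds follow from Lemmas 1 and 3, since $f$ has a local maximum between any two local minima. For $m=0$, the global minimum of $f$ attains them.

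Let $m\ge1$ and let $\varepsilon>0$ be small. Take $a_0=0$ and

$$W_{11}=\varepsilon^3,\qquad W_{22}=1,\qquad W_{12}=-\tfrac12\varepsilon^2\,100^{-m},\qquad(\rho_1,a_1,b_1)=(\varepsilon,1,-\varepsilon).$$

For $k\ge2$, take $\sqrt{\sigma_k}=100^{1-k}$, $a_k=\varepsilon\sqrt{\sigma_k}/\rho_k$ and $b_k=-\varepsilon$. The matrix $W$ is positive definite.

For fixed $x$, both $A$ and $B$ are $1+O(\varepsilon^2)$. Hence $2f=A+B-2\Psi+O(\varepsilon^4)=g(\Omega_x)+O(\varepsilon^4)$. By (2),

$$2f(x)=C_\varepsilon+\varepsilon^2h(x)+O(\varepsilon^3),\qquad h(x)=\frac{x}{100^m}+\sum_{k=0}^{m-1}\psi\Big(\frac{x}{100^k}\Big),\qquad\psi(z)=\frac{2z}{1+z^2},$$

where $C_\varepsilon$ does not depend on $x$.

We have $\psi(1)=1$ and $0<\psi(z)\le2\min(z,1/z)$ for $z>0$. Let $0\le j\le2m$. For even $j$ we get $h(10^j)\ge1$. For odd $j$ we get

$$h(10^j)\le\tfrac4{10}\sum_{l\ge0}100^{-l}<\tfrac12.$$

As $h$ is odd, its values at the $4m+1$ points

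$$-10^{2m},\ \dots,\ -10,\ -1,\ 1,\ 10,\ \dots,\ 10^{2m-1}$$

alternately rise and fall, starting with a rise. For small $\varepsilon$ the same holds for $f$. Since $f$ tends to infinity in both directions, it has $2m+1$ local minima and $2m$ local maxima. By Lemma 3, all of them are simple zeros of $f'$. $\square$

The case $m=1$ with one parent per node is due to Drton and Richardson [2004] and Drton [2006]. For one and two parents, Drton [2006] found nine complex roots of the polynomial likelihood equations and conjectured that they can all be real. Theorem 1 shows that at most five can be. For the setting $c=2$, $p=8$ used by Rantanen et al. [2021], the worst case is exactly nine local maxima.

## 4 C-COMPONENTS OF ANY SIZE

We now show that every bidirected edge can contribute its own factor to the number of optima.

### 4.1 CONSTRUCTING LOCAL OPTIMA

We add the nodes one at a time. Each new node first receives parents that make the likelihood exactly constant in its error covariances with the earlier nodes. A small perturbation then creates many optima in each of these flat directions. The following lemma supplies the perturbation for one edge.

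**Lemma 4.** *For all $m\ge0$ and $\eta>0$, there is a two-node configuration of dimension $2m+1$ and cost $2m$ such that $x\mapsto g(\Omega_x)$ has nondegenerate local minima at $0,\eta,\dots,m\eta$.*

*Proof.* Fix distinct $\sigma_1,\dots,\sigma_m\in(0,1)$ and expand in partial fractions:

$$\frac{\prod_{k=0}^m(x-k\eta)^2}{\prod_{k=1}^m(1+\sigma_kx^2)}=\text{const}+\kappa(x-x_0)^2+\sum_{k=1}^m\frac{\lambda_k+\mu_kx}{1+\sigma_kx^2},\qquad\kappa>0.$$

The left side has the required minima. By Lemma 2(a), it suffices to realize each term on the right up to an additive constant.

A one-dimensional space with $y_1=\sqrt\kappa$, $y_2=\sqrt\kappa\,x_0$ and $U_1=U_2=0$ gives $\kappa+\kappa(x-x_0)^2$. By (2), a plane with $\rho=\sqrt{1-\sigma_k}$ gives a constant plus

$$\frac{b^2-\rho^2a^2/\sigma_k-2\rho ab\,x}{1+\sigma_kx^2}.$$

This is the $k$th term when $(b-\mathrm i\rho a/\sqrt{\sigma_k})^2=\lambda_k+\mathrm i\mu_k/\sqrt{\sigma_k}$. Real solutions $a,b$ exist because every complex number has a square root. $\square$

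The next lemma is the standard way to turn minima along flat directions into minima of the whole function.

**Lemma 5.** *Let $\phi(u)$ and $h(u,w)$ be smooth. Let $u_0$ be a nondegenerate local minimum of $\phi$, and $w_0$ one of $h(u_0,\cdot)$. For small $\delta>0$, the function $\phi+\delta h$ has a nondegenerate local minimum that tends to $(u_0,w_0)$ as $\delta\to0$.*

*Proof.* For $\delta>0$, stationarity is equivalent to $\nabla\phi+\delta\nabla_uh=0$ and $\nabla_wh=0$. At $\delta=0$ this system has the solution $(u_0,w_0)$, with an invertible block triangular Jacobian. The solution therefore continues to small $\delta$. Multiply the $w$-rows and $w$-columns of the Hessian of $\phi+\delta h$ at this solution by $\delta^{-1/2}$. The result tends to the positive definite matrix $\operatorname{diag}(\nabla^2\phi,\nabla_w^2h)$. $\square$

The same perturbation must work at every optimum found for the earlier nodes. We ensure this by keeping all those optima close to the identity matrix.

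**Lemma 6.** *Let $H$ be any graph, connected or not, with $c$ nodes and $e$ edges. Let $m\ge0$, and let $\mathcal U$ be an open neighborhood of $I$ in $\mathrm{PD}(H)$. There is a configuration of dimension $c+(2m+1)e$ and cost at most $\binom c2+(c-1)(2m+1)e$ for which $F$ has at least $(m+1)^e$ nondegenerate local minima in $\mathcal U$.*

*Proof.* We use induction on $c$. For $c=1$, take a unit vector $y_1$ and $U_1=0$. Then $F=\ln\Omega+1/\Omega$, which has a nondegenerate minimum at $1$.

For $c\ge2$, let $H'$ be $H$ without node $c$, and let $d$ be the degree of that node. Write

$$\Omega=\begin{pmatrix}\Omega'&\omega\\ \omega^\top&\nu+\omega^\top(\Omega')^{-1}\omega\end{pmatrix}.$$

Here $\Omega'\in\mathrm{PD}(H')$, $\nu>0$, and $\omega$ is an arbitrary vector supported on the $d$ neighbors of $c$. These are global coordinates on $\mathrm{PD}(H)$. Choose $\eta>0$ so that $(I,1,\omega)\in\mathcal U$ for every $\omega$ in the grid $\{0,\eta,\dots,m\eta\}^d$.

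The configuration is the orthogonal sum of three parts.

1. A configuration for $H'$, chosen below, with objective $F'$. We extend it by $y_c=0$ and let $U_c$ be its whole space.
2. A one-dimensional space in which $y_c$ is a unit vector, the other $y_i$ are zero, and all $U_i$ are zero. It contributes $(\Omega^{-1})_{cc}=1/\nu$.
3. For each neighbor $i$ of $c$, a copy of the configuration of Lemma 4 on the ordered pair $(i,c)$, with $y_j=0$ and $U_j=0$ for all other nodes $j$. Let $h$ be the total contribution of these copies. We multiply their vectors $y_i,y_c$ by $\sqrt\delta$, so that they contribute $\delta h$.

Since $\det\Omega=\nu\det\Omega'$, Lemma 2 gives

$$F=F'(\Omega')+\ln\nu+1/\nu+\delta\,h(\Omega',\nu,\omega). \tag{4}$$

At $\Omega'=I$ and $\nu=1$, the principal submatrix of $\Omega^{-1}$ on $\{i,c\}$ is

$$\begin{pmatrix}1+\omega_i^2&-\omega_i\\-\omega_i&1\end{pmatrix},$$

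which is the inverse of $\Omega_x$ at $x=\omega_i$. Hence $h(I,1,\omega)$ is a sum of $d$ copies of the function in Lemma 4, one for each free coordinate of $\omega$. Every grid point is a nondegenerate local minimum of this sum.

By the implicit function theorem, there is an open neighborhood $\mathcal U'$ of $I$ in $\mathrm{PD}(H')$ with the following property. For every $\Omega'\in\mathcal U'$, the function $h(\Omega',1,\cdot)$ has $(m+1)^d$ distinct nondegenerate local minima $\omega$ with $(\Omega',1,\omega)\in\mathcal U$.

Neither $h$ nor $\mathcal U'$ depends on part 1. We may therefore choose part 1 by the induction hypothesis for $\mathcal U'$, obtaining $(m+1)^{e-d}$ minima of $F'$. Apply Lemma 5 to (4) with $u=(\Omega',\nu)$ and $w=\omega$. For small $\delta$ it gives $(m+1)^e$ distinct nondegenerate local minima in $\mathcal U$.

The dimension grows by $1+(2m+1)d$, as required. The cost grows by the dimension of part 1 plus $2md$. This increase is at most $(c-1)+(2m+1)e$, which gives the stated bound. $\square$

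### 4.2 A MATCHING UPPER BOUND

For the upper bound we use the bihomogeneous Bézout theorem [Morgan and Sommese, 1987]. Consider $k+l$ polynomial equations in two groups of $k$ and $l$ variables, where the $i$th equation has degrees at most $(\alpha_i,\alpha_i')$ in the two groups. The number of isolated complex solutions is at most the coefficient of $X^kY^l$ in $\prod_i(\alpha_iX+\alpha'_iY)$.

**Theorem 2.** *For every connected $H$ with $c\ge2$ nodes and $e$ edges, and every $p\ge0$,*

$$\left\lfloor\frac{p}{2(c-1)e}\right\rfloor^{e}\ \le\ M(H,p)\ \le\ 2^c(4c)^e\binom{p+c+e}{e}.$$

*The lower bound is achieved with external parents and nondegenerate maxima. Thus, as $p\to\infty$, we have $M(H,p)=\Theta(p^e)$ for fixed $H$, and $\max_HM(H,p)=\Theta(p^{c(c-1)/2})$ for fixed $c$.*

*Proof.* Connectivity gives $e\ge c-1\ge c/2$, so the cost in Lemma 6 is at most $2(c-1)e(m+1)$. If the floor is positive, let $m+1$ equal it and apply Lemma 1. This proves the lower bound.

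The upper bound increases with $p$, so consider a c-component with exactly $p$ parent relations. Write $\Omega_{ij}=P_{ij}/(d_id_j)$, where $d_i>0$ and $P$ is a correlation matrix with $e$ free entries. Put $\gamma_{iu}=d_i\beta_{iu}$. The vectors $\tilde r_i=d_iy_i-\sum_u\gamma_{iu}u$ are linear in $(d,\gamma)$, and

$$J=\ln\det P-2\sum_i\ln d_i+\sum_{i,j}(P^{-1})_{ij}\langle\tilde r_i,\tilde r_j\rangle .$$

Take any $M$ strict local minima. Surround them by disjoint closed balls on whose boundaries $J$ exceeds its value at the center. Add to $J$ a small linear function of $(P,d,\gamma)$. Each ball still contains a local minimum in its interior. By Sard's theorem applied to $\nabla J$, the linear function can be chosen so that all stationary points are nondegenerate.

Now clear denominators in the stationarity equations, and group the variables into $P$ and $(d,\gamma)$.

| Derivative in | Number of equations | Multiplier | Degrees at most |
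|---|---|---|---|
| $\gamma_{iu}$ | $p$ | $\det P$ | $(c,1)$ |
| $d_i$ | $c$ | $d_i\det P$ | $(c,2)$ |
| $P_{ij}$ | $e$ | $(\det P)^2$ | $(2c,2)$ |

The multipliers do not vanish on the parameter space. So the $M$ minima are solutions with nonsingular Jacobian, and hence are isolated complex solutions. Therefore $M$ is at most the coefficient of $X^eY^{c+p}$ in

$$(2cX+Y)^p(2cX+2Y)^{c+e}.$$

This coefficient is at most $\binom{p+c+e}{e}(2c)^e2^{c+e}$. $\square$

### 4.3 RESTARTS AND PRUNING

The optima just constructed are visible to the scoring procedure. We use the following properties of RICF [Drton et al., 2009]. Each step maximizes the likelihood over the parameters of one node by a regression with a unique solution. A sweep over all nodes is thus continuous, fixes stationary points and never decreases the likelihood. All accumulation points of the iteration are stationary.

Both pruning rules of Rantanen et al. [2021] require that deleting some edges leaves c-components whose total score is at least the original score.

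**Proposition 1.** *Suppose a local c-component with only external parents has $M$ nondegenerate local maxima for some $S$. Then, for every matrix in some nonempty open set of sample covariances:*

*(a) RICF has $M$ limits with pairwise different likelihoods, each reached from a nonempty open set of starting points; and*

*(b) for all sufficiently large $N$, deleting any nonempty set of edges lowers the total score, so neither pruning rule applies.*

*Proof.* (a) The maxima have distinct error covariances $\Omega^{(k)}$ by Lemma 1. Choose a positive definite $W$ for which the numbers $\tau_k=\operatorname{tr}((\Omega^{(k)})^{-1}W)$ are distinct. Adding $\varepsilon W$ to the block of $S$ on $v_1,\dots,v_c$ changes the $k$th locally minimal value of $J$ by $\varepsilon\tau_k+O(\varepsilon^2)$. For small $\varepsilon>0$ the values are thus distinct, and they remain so on an open set $\mathcal S$ of covariances.

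Around one of the maxima, take a closed ball in which it is the only stationary point and the unique maximizer. By continuity, a sweep maps a sufficiently small superlevel neighborhood of the maximum into the ball. By monotonicity, it maps that neighborhood into itself. The iterates then have only one possible accumulation point, so they converge to it.

(b) Write $\theta=(\beta,\Omega)$, and let $J(\theta;S)$ show the dependence on $S$. This function is affine in $S$. Its sublevel sets are compact, locally uniformly in positive definite $S$. Let $\Sigma(\theta)$ be the covariance of the model with parameters $\theta$ and independent standard parents. Then $J(\cdot\,;\Sigma(\theta))$ has its unique global minimum at $\theta$, and this minimum is nondegenerate.

Take $S\in\mathcal S$ with a global minimizer $\theta^*$. Put $S_\theta=(1-t)S+t\Sigma(\theta)$, with $t>0$ so small that $S_{\theta^*}\in\mathcal S$. For $S_{\theta^*}$, the point $\theta^*$ is the unique global minimizer and is nondegenerate. So for $\theta$ near $\theta^*$, the global minimizer $\hat\theta(\theta)$ for $S_\theta$ is unique and smooth in $\theta$. Using the identity $\nabla J(\theta;\Sigma(\theta))=0$, implicit differentiation shows that its derivative at $\theta^*$ is

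$$t\,\big[\nabla^2J(\theta^*;S_{\theta^*})\big]^{-1}\,\nabla^2J(\theta^*;\Sigma(\theta^*)).$$

This matrix is invertible, so we can choose $\theta$ such that $\hat\theta(\theta)$ has no zero coordinate. This persists on an open subset of $\mathcal S$. Deleting edges forces some coordinates to zero. It therefore loses a positive multiple of $N$ in log-likelihood and saves only $O(\ln N)$ in (1). $\square$

## 5 COMPLEXITY OF EXACT SCORE COMPUTATION

Many local optima do not by themselves exclude a fast global method, so we turn to running time. The Exponential Time Hypothesis (ETH) states that 3-SAT on $n$ variables cannot be solved in time $2^{\delta n}$ for some $\delta>0$. It implies that $k$-Clique on $n$ vertices has no algorithm with running time $\varphi(k)n^{o(k)}$ for any computable $\varphi$ [Chen et al., 2006].

We encode $k$-Clique in a c-component with $O(\sqrt k)$ nodes. Two known ideas lie behind the reduction: polynomial equations can be expressed as rank conditions [Buss et al., 1999], and a regularized log-determinant measures rank [Fazel et al., 2003]. Here each linear constraint may involve only one column of the matrix, and the number of columns must be small.

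Take a graph on $\{1,\dots,n\}$ with at least one edge, and let $2\le k\le n$. Put $\ell=\lceil\sqrt k\,\rceil$ and $c=2\ell+2$. Select $k$ cells of $\{1,\dots,\ell\}^2$, one for each vertex of the sought clique. We describe a matrix $R$ with columns $u_0,\dots,u_\ell,w_0,\dots,w_\ell$.

The matrix has *head rows* $0,\dots,\ell$. For each pair of selected cells $(i,j),(i',j')$, taken in a fixed order, and each ordered pair $(a,b)$ of adjacent vertices, it has a further *triple* of rows $t_0,t_1,t_2$. These rows have *owners* $o(t_0)=0$, $o(t_1)=i$ and $o(t_2)=i'$. The total number of rows is $D=O(k^2n^2)$. We call $R$ *admissible* if the following conditions hold.

1. On the head rows, $(u_0,\dots,u_\ell)$ is the identity matrix. In any other row $t$, we have $u_i[t]=0$ unless $i=o(t)$.
2. We have $w_0[i]=1$ and $w_j[0]=1$ for $0\le i,j\le\ell$.
3. In each triple, $w_0[t_0]=w_0[t_1]=w_0[t_2]$. For each pair of cells, the values $w_0[t_0]$ of its triples sum to $1$.
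4. In each triple, $w_j[t_1]=a\,w_j[t_0]$ and $w_{j'}[t_2]=b\,w_{j'}[t_0]$.

Thus the columns range independently over affine subspaces. The entries $X_{ij}=w_j[i]$ in the head rows will name the vertices of the clique.

**Lemma 7.** *For every assignment of the vertices of a $k$-clique to the selected cells, there is an admissible $R$ of rank $\ell+1$, with entries in $[0,n]$, that has these values in the selected $X_{ij}$. Conversely, suppose that $R$ is admissible and all its minors of order $\ell+2$ have absolute value at most $\eta=1/(20n^3)$. Then the selected $X_{ij}$ lie within $2/5$ of the vertices of a $k$-clique.*

*Proof.* Given the clique, set all unselected $X_{ij}$ to $1$. For each pair of cells, take the triple whose $(a,b)$ is the assigned pair of vertices, and set $u_{o(t)}[t]=1$ in its three rows. Set the remaining non-head entries of the $u_i$ to $0$, and let $w_j=\sum_iX_{ij}u_i$. Conditions 1–4 hold, and the rank is $\ell+1$.

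For the converse, consider the minor on the head rows and one more row $t$, and on the columns $u_0,\dots,u_\ell,w_j$. It equals $w_j[t]-X_{o(t),j}\,u_{o(t)}[t]$. Hence, for all non-head $t$ and all $j$,

$$\big|w_j[t]-X_{o(t),j}\,u_{o(t)}[t]\big|\le\eta. \tag{5}$$

Fix a pair of cells $(i,j),(i',j')$. By condition 3, one of its at most $n^2$ triples has $\lambda=w_0[t_0]\ge1/n^2$. Put $\mu_s=u_{o(t_s)}[t_s]$ for $s=0,1,2$.

Inequality (5) for the column $w_0$ gives $|\mu_s-\lambda|\le\eta$, so $\mu_1\ge1/(2n^2)$. For the column $w_j$ and row $t_0$ it gives $|w_j[t_0]-\mu_0|\le\eta$, so $|w_j[t_0]-\mu_1|\le3\eta$. For row $t_1$, together with condition 4, it gives $|a\,w_j[t_0]-X_{ij}\mu_1|\le\eta$. Therefore

$$|X_{ij}-a|\le\frac{(3a+1)\eta}{\mu_1}\le8n^3\eta=\frac25.$$

In the same way $|X_{i'j'}-b|\le2/5$. So the integers nearest to any two selected entries are adjacent vertices. $\square$

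We can now determine the order of the exponent. The input is a local c-component and an integer data table with positive definite sample covariance, of total length $L$.

**Theorem 3.**

*(a) Problem 1 can be solved to additive error $2^{-b}$ in time $(L+b)^{O(c+e)}$, and hence in time $(L+b)^{O(c^2)}$.*

*(b) Under ETH, it cannot be solved to additive error $N$ in time $\varphi(c)L^{o(c^2)}$ for any computable $\varphi$. This holds even when $H$ is complete and all parents are external.*

*Proof.* (a) Write

$$\det\Omega\cdot\operatorname{tr}(\Omega^{-1}\Gamma(\beta))=(1,\beta)\,G(\Omega)\,(1,\beta)^\top,$$

where the symmetric matrix $G$ has polynomial entries of degree at most $c-1$. Let $G_0$ be its block on $\beta$. Minimizing over $\beta$ gives $g=\det G/(\det\Omega\,\det G_0)$.

As $g$ is homogeneous of degree $-1$, the function $F$ is minimized on each ray at the point where $g=c$. Hence

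$$\min J=c+\ln z^*,\qquad z^*=\min\{\det\Omega:\ \Omega\in\mathrm{PD}(H),\ g(\Omega)=c\}.$$

For rational $z$, the statement $z^*\le z$ is the solvability of $c+2$ polynomial conditions: positivity of the leading principal minors of $\Omega$, the equation $g=c$ with its denominator cleared, and $\det\Omega\le z$. They have $c+e$ variables and degree at most $c(p+1)$, and can be expanded by interpolation in time $L^{O(c+e)}$.

Solvability over the reals of $s$ conditions of degree at most $d$ in $v$ variables, with $\tau$-bit coefficients, is decidable in time $\tau^{O(1)}(sd)^{O(v)}$ [Renegar, 1992]. It remains to bound the range of a binary search on $z$.

Taking $\beta=0$ and a diagonal $\Omega$ gives $z^*\le\prod_i\langle y_i,y_i\rangle$. In the other direction, $\Gamma(\beta)=\Lambda S\Lambda^\top$ for a matrix $\Lambda$ that has a $c\times c$ minor equal to $1$, by acyclicity. Since $J\ge c+\ln\det\Gamma(\beta)$, we get $z^*\ge\lambda_{\min}(S)^c$. Both bounds are $2^{\pm L^{O(1)}}$, so $b+L^{O(1)}$ search steps suffice.

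(b) Let $H$ be complete, with one node for each column of $R$. Conditions 1–4 leave some entries of each column free and express the others as integer affine functions of them. Write the column of node $v$ accordingly as $y_v-\sum_u\beta_{vu}u$, where the $-\beta_{vu}$ are its free entries. Make each vector $u$ a separate external parent. Then $p\le cD$, and $R=R(\beta)$ ranges over all admissible matrices.

Give each of the $c+p$ vectors a new coordinate of its own, with value $\varepsilon\in(0,1)$. The vectors are now linearly independent, and the Gram matrix of the residuals is

$$\Gamma(\beta)=R^\top R+\varepsilon^2\operatorname{diag}\big(1+\|\beta_v\|^2\big).$$

Since $H$ is complete, $\min J=c+\min_\beta\ln\det\Gamma(\beta)$. Put $Z=1+cDn^2$.

If there is a $k$-clique, Lemma 7 gives an $R$ of rank $\ell+1$ with $\|R\|^2\le Z$ and $1+\|\beta_v\|^2\le Z$ for all $v$. For this $R$,

$$\det\Gamma\le\det(R^\top R+\varepsilon^2ZI)\le(2Z^2)^{\ell+1}\varepsilon^{2\ell+2}. \tag{6}$$

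If there is none, every admissible $R$ has a minor of order $\ell+2$ exceeding $\eta$ in absolute value. By the Cauchy–Binet formula, $\det(R^\top R+\varepsilon^2I)=\sum_j\varepsilon^{2(c-j)}m_j$, where $m_j$ is the sum of the squared minors of $R$ of order $j$. The term $j=\ell+2$ gives

$$\det\Gamma\ge\det(R^\top R+\varepsilon^2I)>\eta^2\varepsilon^{2\ell}. \tag{7}$$

Let $1/\varepsilon$ be the integer $2^T(2Z^2)^{\ell+1}/\eta$, with $T=4$. The bound in (7) is then at least $4^T$ times the bound in (6).

To obtain a data table, multiply all vectors by $1/\varepsilon$, and use each coordinate and its negative as two observations. This gives $N=2(D+c+p)$ integer observations with mean zero. Their sample covariance is a known multiple of the Gram matrix, which shifts $J$ by a known constant.

The scores in the two cases thus lie on opposite sides of a computable interval of length at least $NT\ln2>2.7N$. An estimate with error $N$ decides $k$-Clique. The reduction takes time $n^{O(1)}$ and has $c^2=O(k)$, so the assumed algorithm would contradict ETH. $\square$

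The reduction also produces many optima separated by deep valleys. Fix an even $c\ge6$, let $k=\ell^2$, and start from the complete graph on $n$ vertices. On the set where $\det\Gamma\le\eta^2\varepsilon^{2\ell}$, the rounded selected entries are locally constant by Lemma 7. So each of the $\Omega(n^k)$ ordered cliques has its own connected component of this set, containing a point that satisfies (6). Since $p=O(n^2)$, this gives $\Omega(p^{(c-2)^2/8})$ peaks. Every path between two of them descends by at least $NT\ln2$ in log-likelihood, and $T$ may be chosen freely.

## 6 CONCLUSION

Limiting the size of a c-component to $c\ge2$ nodes does not by itself limit the number of local optima of its Gaussian likelihood. For a fixed connected bidirected graph with $e$ edges, the worst case is $\Theta(p^e)$ strict local maxima, and for a single edge it is exactly $2\lfloor p/2\rfloor+1$. Restarts can be replaced by a method with a global guarantee that runs in polynomial time for fixed $c$, but under ETH the exponent cannot be $o(c^2)$.

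These are worst-case results. Our data are close to collinear, the optima in Theorems 1 and 2 may be shallow, and we do not claim that the constructed c-components occur in an optimal MAG. The constants in Theorem 2 do not match as $c$ grows. Natural next steps are an exact count for $c=3$ and bounds in terms of the condition number of $S$.
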